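\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage{hyperref}

\newtheorem{thr}{Theorem}[section]
\newtheorem{lemma}[thr]{Lemma}
\newtheorem{coroll}[thr]{Corollary}
\newtheorem{ass}[thr]{Assumption}
\newtheorem{definition}[thr]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dsb}[1]{\llbracket #1\rrbracket}
\newcommand{\om}{\overline{\mu}}
\newcommand{\de}{\,\mathrm{d}}
\allowdisplaybreaks

\title{The Lock-in Cost of Thompson Sampling\\ in Stochastic Rising Bandits: Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{stochastic rising rested bandit} (SRRB), the best arm may look poor during its first pulls, and \emph{Thompson sampling} (TS) may lock into another arm. Fiandri, Metelli, and Trov\`o bound the cost of this event by a term exponential in $\sigma$, the number of pulls after which the best arm leads on average. We determine this cost. For Beta and Gaussian posteriors and any amount of forced exploration, we bound it by a \emph{lock-in index}. A lower bound shows that this is tight up to a constant factor and an additive polynomial, for every reward curve of the best arm and every horizon. For Bernoulli rewards, no forced exploration, and long horizons, the index equals $\prod_n\max\{1,(1-\mu_1(n))/(1-y)\}$ up to a factor $O(\sigma^2)$, where $\mu_1$ is the curve of the best arm and $y$ is the average expected reward of its competitor. On simple instances, this turns exponential guarantees into polynomial ones and vacuous guarantees into logarithmic ones. Finally, no anytime algorithm that attains the Lai--Robbins constant has a smaller exponential rate than TS.
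\end{abstract}

\section{Introduction}

In a \emph{rested} bandit, an arm changes only when it is pulled. \emph{Stochastic rising rested bandits} (SRRBs) \cite{heidari,metelli} are the case in which pulling an arm can only improve it, as when the arms are models that are trained while being compared. Their difficulty is that an arm dismissed early never gets the pulls it needs to improve.

Fiandri, Metelli, and Trov\`o \cite{fmt} gave the first analysis of \emph{Thompson sampling} (TS) in this setting. Let arm $1$ be optimal for the horizon $T$, and let $\om_i(n)$ be the average of the first $n$ expected rewards of arm $i$. Take $\sigma$ such that $z=\om_1(\sigma)$ exceeds the final average of every other arm, and let $y=\om_i(T)$. For Bernoulli rewards and $\Gamma$ forced pulls per arm, their main theorem bounds the expected number of pulls of arm $i$, for $\epsilon\in(0,1]$, by
\begin{equation}\label{eq:old}
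O\Bigg(\Gamma+\frac{(1+\epsilon)\log T}{d(y,z)}+\frac1{\epsilon^2}+\sum_{j=\Gamma}^{\sigma-1}\frac{\delta_{\mathrm{TV}}(\mathrm{Bin}(j,\om_1(j)),\mathrm{Bin}(j,z))}{(1-z)^{j+1}}\Bigg).
\end{equation}
Here $d$ is the Bernoulli KL divergence and $\delta_{\mathrm{TV}}$ is the total variation distance. Unless the learner knows enough to choose $\Gamma\ge\sigma$, the sum is typically of order $(1-z)^{-\sigma}$ up to polynomial factors. Their lower bound is only linear in $\sigma$. This leaves three questions. ($i$)~When does TS really pay an exponential cost? ($ii$)~How large is that cost? ($iii$)~Can another algorithm pay less while remaining optimal on stationary problems?

\textbf{Original Contributions.}~~We answer these questions for the same algorithms as in \cite{fmt}.
\begin{itemize}[leftmargin=*,noitemsep]
\item In Section~\ref{sec:tools}, we define the lock-in index $W$ and develop the tools to analyze it. They allow us to measure the initial phase against the competitor's level $y$, while the logarithmic term keeps the full gap between $y$ and $z$.
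\item In Section~\ref{sec:upper}, we replace the sum in \eqref{eq:old} by $15W+O(\sigma\log(1+W))$ (Theorem~\ref{thm:beta}). We show that $W=O(\sigma^2\Lambda)$, where $\Lambda$ \emph{does not depend on $\sigma$} and, for $\Gamma=0$, equals
\begin{equation}\label{eq:L0}
\Lambda_0=\prod_{n\,:\,\mu_1(n)<y}\frac{1-\mu_1(n)}{1-y}.
\end{equation}
This theorem implies \eqref{eq:old}. Its Gaussian counterpart (Theorem~\ref{thm:gauss}) also removes the non-negativity assumption of \cite{fmt} and needs no inflation of the posterior variance.
\item In Section~\ref{sec:lower}, we prove that TS does pay a constant multiple of $W$, up to an additive polynomial, whatever the curve of the optimal arm (Theorem~\ref{thm:lbts}). We then show that the exponential rate of $\Lambda_0$ is unavoidable for every algorithm that attains the Lai--Robbins constant (Theorem~\ref{thm:lball} and Corollary~\ref{cor:exp}).
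\end{itemize}
Appendix~\ref{apx:comp} compares the two bounds on examples, and Appendix~\ref{apx:proofs} contains the proofs.

\section{Related Literature}

\textbf{TS Algorithms.}~~The stationary analysis of TS is due to Agrawal and Goyal \cite{ag12,ag17} and to Kaufmann et al.~\cite{kkm}. We use the inequality of \cite{ag17} that charges suboptimal pulls to inverse posterior tail probabilities. We also use two ideas from \cite{ag12,kkm}: treating well-sampled arms separately, and first showing that the optimal arm is pulled often enough. Likelihood ratios have been used to analyze TS in \cite{bl,jaiswal}. More recently, Han \cite{han} described the pull counts of TS in stationary bandits. Sellke and Valiant \cite{sv} proved a Bayesian guarantee that covers rested arms when the prior models their evolution. Our guarantees are frequentist, and the posterior ignores the evolution.

\textbf{Rising Bandits.}~~The deterministic problem was studied in \cite{heidari}. For noisy rewards with concave means, optimistic algorithms and lower bounds appear in \cite{metelli,fmt24}. We do not assume concavity. The closest work is \cite{fmt}, whose bounds are, to our knowledge, the best available for TS in SRRBs. We quote them from the arXiv version.

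\textbf{Fragility of Bandit Algorithms.}~~Corrupting a small number of rewards can cause TS to suffer linear regret \cite{xu}. Fan and Glynn \cite{fg} show that any algorithm attaining the Lai--Robbins constant \cite{lr} has heavy regret tails, because it abandons an optimal arm that starts badly. For Bernoulli rewards, their extremal event is an initial run of zeros. Theorem~\ref{thm:lball} applies this idea to rising arms. Our upper bound shows that, for TS without forced exploration, all other reward sequences together cost at most a polynomial factor more.

\section{Problem Formulation}

We write $\dsb{m,n}=\{m,\dots,n\}$ and $\dsb{n}=\dsb{1,n}$. There are $K\ge2$ arms and $T\ge2$ rounds. The $n$-th pull of arm $i$ yields a reward $X_{i,n}$ with mean $\mu_i(n)$, and all rewards are independent. Let $S_{i,n}=\sum_{l\le n}X_{i,l}$ and $\om_i(n)=\frac1n\sum_{l\le n}\mu_i(l)$. The arm pulled at round $t$ is $I_t$, and $N_{i,t}$ counts the pulls of arm $i$ in the first $t$ rounds. We say that arm $i$ is in \emph{state} $n$ at round $t$ if $N_{i,t-1}=n$. The following assumption holds throughout.

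\begin{ass}[Non-Decreasing]
Each sequence $(\mu_i(n))_{n\ge1}$ is non-decreasing.
\end{ass}

We assume that arm $1$ is the unique maximizer of $\om_i(T)$. The complexity index of \cite{fmt} is $\sigma_\mu=\max_{i\ne1}\sigma_i$, where $\sigma_i=\min\{n:\om_1(n)>\om_i(T)\}$. We also use
\[
\rho(y)=\big|\{n\ge1:\mu_1(n)<y\}\big|,
\]
which involves the current mean of arm $1$ instead of its average. If $\om_1(\sigma)>y$, then $\rho(y)<\sigma$.

\textbf{Regret.}~~The regret is $R_T=T\om_1(T)-\E[\sum_{t\le T}\mu_{I_t}(N_{I_t,t})]$. By monotonicity, $R_T\le\sum_{i\ne1}(\mu_1(T)-\mu_i(1))\E[N_{i,T}]$ \cite{fmt}. If all suboptimal arms have constant mean $y$, then also
\begin{equation}\label{eq:reglow}
R_T=\E\Big[\sum_{N_{1,T}<n\le T}(\mu_1(n)-y)\Big]\ge(\om_1(T)-y)\sum_{i\ne1}\E[N_{i,T}].
\end{equation}
We therefore state our results in terms of numbers of pulls.

\textbf{Reward Distribution.}~~We work under one of the following two assumptions.
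\begin{ass}[Bernoulli Rewards]\label{ass:ber}
Every $X_{i,n}$ takes values in $\{0,1\}$.
\end{ass}
\begin{ass}[Subgaussian Rewards]\label{ass:sub}
$\E[e^{r(X_{i,n}-\mu_i(n))}]\le e^{r^2\lambda^2/2}$ for all $i$, $n$, and $r\in\mathbb R$.
\end{ass}

\section{Algorithms}

We study the two non-windowed algorithms of \cite{fmt}. Both start with $\Gamma\le T/K$ pulls of each arm. We call the remaining rounds \emph{TS rounds}. In a TS round $t$, each arm $i$, in state $n$, independently draws $\theta_{i,t}$ from the density on an interval $U$ proportional to a likelihood $L_{i,n}$. The arm with the largest draw is pulled.
\begin{itemize}[leftmargin=*]
\item \emph{Beta case} (\texttt{ET-Beta-TS}, under Assumption~\ref{ass:ber}). Here $U=(0,1)$, $L_{i,n}(x)=x^{S_{i,n}}(1-x)^{n-S_{i,n}}$, and $\Gamma\ge0$. For $\Gamma=0$ this is ordinary TS, denoted \texttt{Beta-TS}. We let $d$ be the Bernoulli KL divergence, $a=2$, and $c_y=(y(1-y))^{-2}$.
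\item \emph{Gaussian case} (\texttt{$\gamma$-ET-GTS}, under Assumption~\ref{ass:sub}). Here $U=\mathbb R$, $L_{i,n}(x)=e^{\gamma(xS_{i,n}-nx^2/2)}$, and $\Gamma\ge1$, so the draw is $\mathcal N(S_{i,n}/n,1/(\gamma n))$. We require $\gamma>0$ and $\kappa:=\gamma\lambda^2\le1$. We let $d(x,u)=\gamma(u-x)^2/2$, $a=\gamma/2$, and $c_y=1$.
\end{itemize}
Statements that do not name a case hold in both. We write $\Prob_t$ for the probability conditional on all rewards $(X_{i,n})_{i,n}$ and on the first $t-1$ rounds.

\section{Challenges and New Technical Tools}\label{sec:tools}

For $u\in U$, let $p_{i,n}(u)=\int_{x>u}L_{i,n}/\int_UL_{i,n}$ be the probability that a draw of arm $i$ in state $n$ exceeds $u$. The expected wait for such a draw is $1/p_{i,n}(u)$.

\begin{definition}[Lock-in Index]
For $y\in U$ and $\sigma\in\dsb{T}$, let
\[
Z(y,\sigma)=\sum_{j=\Gamma}^{\sigma-1}\frac1{p_{1,j}(y)},\qquad W(y,\sigma)=\E\big[\min\{T,Z(y,\sigma)\}\big].
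\]
\end{definition}

The sum in \eqref{eq:old} is large for two reasons. The first is that its total variation argument charges each state $j$ the largest possible value of $1/p_{1,j}$, however unlikely that value is. We instead bound the posterior odds by an integral of likelihood ratios, whose expectations factor over the pulls.

\begin{lemma}[Posterior Odds]\label{lem:odds}
Let $u\in U$, and let $J\subset U\cap[u,\infty)$ be an interval of length $h\in(0,\infty)$. Then
\begin{equation}\label{eq:odds}
\E\Big[\frac1{p_{i,n}(u)}-1\Big]\le\frac1h\sup_{\theta\in J}\int_{x\in U,\,x<u}\E\Big[\frac{L_{i,n}(x)}{L_{i,n}(\theta)}\Big]\de x .
\end{equation}
If $n\ge1$ and $\om_i(n)\ge u+\eta$ with $\eta>0$, the left side is at most $e^{-\alpha n}/(\alpha n)$, where $\alpha=2a\eta^2/9$.
\end{lemma}

The second reason is that one threshold, close to $z$, is used for the whole run. To escape lock-in, arm $1$ only has to beat the level $y$. A threshold $y+\delta$ is almost as good as $y$ when $\delta$ is small.

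\begin{lemma}[Level Shift]\label{lem:shift}
Let $y\in U$, $q\ge1$, $j\in\dsb{\Gamma,\sigma-1}$, and $\delta=(2ac_y\sigma q)^{-1/2}$. Then $y\pm\delta\in U$, and for $u\in\{y-\delta,y\}$ we have $1/p_{1,j}(u+\delta)\le e\,p_{1,j}(u)^{-1-1/q}$.
\end{lemma}

With such a threshold, the usual decomposition spends order $\log(T)/\delta^2$ pulls to push the draws of arm $i$ below it, which ruins the leading term. We avoid this cost by comparing the entire upper tails of the posteriors.

\begin{lemma}[Tail Comparison]\label{lem:tail}
Consider a TS round $t$ with arm $1$ in state $j$, and let $u\in U$. Let $\mathcal H$ be a set of suboptimal arms whose states $n_i$ satisfy $n_i\ge j$, $\;n_iu-S_{i,n_i}\ge ju-S_{1,j}$, and $\sum_{i\in\mathcal H}p_{i,n_i}(u)\le1$. Then
\[
\Prob_t(I_t\in\mathcal H)\le\frac{2}{p_{1,j}(u)}\,\Prob_t(I_t=1).
\]
\end{lemma}

Choosing $\delta$ as a function of the rewards of arm $1$ gives our main tool.

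\begin{lemma}[Pulls During Lock-in]\label{lem:lock}
Let $y\in U$, $\sigma,T'\in\dsb{T}$, and $W=W(y,\sigma)$. Let $B_i$ count the TS rounds in which arm $i$ is pulled from a state below $T'$ while arm $1$ is in a state below $\sigma$. For every non-empty set $\mathcal G$ of suboptimal arms with $\om_i(T')\le y$,
\[
\sum_{i\in\mathcal G}\E[B_i]\le15\,W+28\,c_y\,|\mathcal G|\log(e|\mathcal G|)\,\sigma\log(1+W).
\]
\end{lemma}

\section{Regret Analysis}\label{sec:analysis}

\subsection{Regret Upper Bounds}\label{sec:upper}

\begin{thr}[\texttt{ET-Beta-TS} Bound]\label{thm:beta}
Let $i\ne1$ and $\sigma\in\dsb{\sigma_i,T}$. Suppose that $y=\om_i(T)>0$ and $z=\om_1(\sigma)<1$, and let $W=W(y,\sigma)$. For every $\epsilon\in(0,1]$, \texttt{ET-Beta-TS} satisfies
\[
\E[N_{i,T}]\le\underbrace{\max\Big\{\Gamma,\frac{(1+\epsilon)\log T}{d(y,z)}\Big\}}_{(i)}+\underbrace{O\Big(\frac{\log(e/\epsilon)}{\epsilon^2}\Big)}_{(ii)}+\underbrace{15\,W+28\,c_y\,\sigma\log(1+W)}_{(iii)},
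\]
where the hidden constant depends only on $y$ and $z$.\footnote{Equation~\eqref{eq:master} gives a form of both theorems with all constants explicit.} If $\Gamma\ge\sigma$, then $W=0$. Otherwise, let $n=\max\{\Gamma,\rho(y)\}$ and
\begin{equation}\label{eq:L}
\Lambda=\max_{0\le\beta\le1/(1-y)}\ \prod_{l=1}^{n}\big(1+\beta(y-\mu_1(l))\big).
\end{equation}
Then $W\le\sigma^2\Lambda/(1-y)$, and $W\ge\Lambda$ whenever $T\ge(1-y)^{-n}$.
\end{thr}

\begin{thr}[\texttt{$\gamma$-ET-GTS} Bound]\label{thm:gauss}
Let $i\ne1$, $\sigma\in\dsb{\sigma_i,T}$, $y=\om_i(T)$, $\Delta=\om_1(\sigma)-y$, and $W=W(y,\sigma)$. For every $\epsilon\in(0,1]$, \texttt{$\gamma$-ET-GTS} satisfies
\[
\E[N_{i,T}]\le\underbrace{\max\Big\{\Gamma,\frac{2(1+\epsilon)\log(1+\gamma\Delta^2T)}{\gamma\Delta^2}\Big\}}_{(i)}+\underbrace{O\Big(1+\frac{\ell_0}{\gamma\epsilon^2\Delta^2}\Big)}_{(ii)}+\underbrace{15\,W+28\,\sigma\log(1+W)}_{(iii)},
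\]
where $\ell_0=\min\{\frac1{1-\kappa},\log(e+\frac1{\gamma\epsilon^2\Delta^2})\}$ and the hidden constant is absolute. If $\Gamma<\sigma$ and $\kappa<1$, then
\[
W\le\frac{8\sigma(1+\zeta)}{1-\kappa}\,e^{\zeta^2/2},\qquad\zeta=\max_{\Gamma\le j<\sigma}\sqrt{\frac{\gamma j}{1-\kappa}}\,\big(y-\om_1(j)\big)_+ .
\]
If, in addition, the rewards are Gaussian with variance $\lambda^2$, then $\lim_{T\to\infty}W(y,\sigma)\ge e^{\zeta^2/2}$ for fixed $y$ and $\sigma$.
\end{thr}

Terms ($i$) and ($ii$) are the cost of forced exploration and of a stationary problem. Term ($iii$) is the cost of lock-in. Since $\Lambda$ does not depend on $\sigma$, increasing $\sigma$ to enlarge the gap in ($i$) has only a polynomial price.

Formula \eqref{eq:L} also shows what forced exploration achieves. For every $\Gamma\le\rho(y)$, the maximum is attained at $\beta=1/(1-y)$, and $\Lambda$ equals the product $\Lambda_0$ in \eqref{eq:L0}. Beyond that point, $\Lambda$ is non-increasing in $\Gamma$, and it equals $1$ once $\om_1(\Gamma)\ge y$. We note that $\frac1n\log\Lambda$ is the dual form of the minimum divergence of Honda and Takemura \cite{ht}, evaluated at the empirical distribution of the \emph{expected} rewards $\mu_1(1),\dots,\mu_1(n)$.

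Two further consequences have no analogue in \eqref{eq:old}. The index $W$ is paid once for all arms together, and a competitor's late growth need not enter the bound.

\begin{coroll}[Many Arms and Slowly Rising Competitors]\label{cor:ext}
Both theorems admit the following refinements.
\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
\item If $\sigma\ge\sigma_\mu$ and the bounds are summed over $i\ne1$, the sum of the terms ($iii$) may be replaced by $15W+28c_yK\log(eK)\sigma\log(1+W)$, with $y=\max_{i\ne1}\om_i(T)$ and $W=W(y,\sigma)$.
\item One may instead take $y=\om_i(T')$ for some $T'\le T$, and any $\sigma\in\dsb{T}$ with $\om_1(\sigma)>y$. If $T'\ge2(i)+2$, then $\E[N_{i,T}]\le(i)+1+\frac{2T}{T'}\big((ii)+(iii)\big)$.
\end{enumerate}
\end{coroll}

Part (b) gives logarithmic regret on instances with $\sigma_\mu>T/2$, where \eqref{eq:old} is vacuous for every $\Gamma$ (Appendix~\ref{apx:comp}).

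\subsection{Regret Lower Bounds}\label{sec:lower}

Like \eqref{eq:old}, Theorems~\ref{thm:beta} and~\ref{thm:gauss} depend on a suboptimal arm only through $\om_i(T)$. The next result shows that no bound of this kind can improve on $W$ by more than a constant factor and an additive polynomial.

\begin{thr}[Lower Bound for TS]\label{thm:lbts}
Consider the Beta case, or the Gaussian case with Gaussian rewards of variance $\lambda^2$. Let all suboptimal arms have constant mean $y\in U$, let $\mu_1$ be any non-decreasing curve with $\om_1(T)>y$, and let $\sigma\in\dsb{\sigma_\mu,T}$. Then
\[
\sum_{i\ne1}\E[N_{i,T}]\ge\frac{W(y,\sigma)}{1280}-(K\sigma)^{C},
\]
where $C$ depends only on $y$ in the Beta case and is absolute in the Gaussian case.
\end{thr}

We now turn to arbitrary algorithms, with two Bernoulli arms. For an algorithm $\mathfrak A$, which may know $T$, let $n_{\mathfrak A}(T)$ be its expected number of pulls of arm $1$ on the stationary instance with means $(0,y)$. The Lai--Robbins rate for this instance is $\log(T)/d(0,y)$. An algorithm is \emph{anytime} if it does not use $T$.

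\begin{thr}[Lower Bound for Any Algorithm]\label{thm:lball}
Let $y\in(0,1)$ and $\epsilon,C\ge0$, and suppose that $n_{\mathfrak A}(T)\le(1+\epsilon)\log(T)/d(0,y)+C$ for all $T\ge1$. Let $\mu_2\equiv y$, and let $\mu_1$ be any non-decreasing curve with $C\le\rho:=\rho(y)<\infty$. At the horizon $T=\lfloor(1-y)^{-(\rho-C)/(1+\epsilon)}\rfloor$,
\[
\E[N_{2,T}]\ge\frac{(1-y)^{\epsilon\rho+C}}{\rho+1}\,\Lambda_0-1 .
\]
If $\mathfrak A$ is anytime, the same bound holds at all larger horizons.
\end{thr}

Stretching a fixed learning curve in time isolates the exponential rate.

\begin{coroll}[Exact and Optimal Exponent]\label{cor:exp}
Let $f:[0,\infty)\to[0,1]$ be continuous and non-decreasing, with $f(0)<y<\sup f$. Set
\[
r=\min\{x:f(x)\ge y\},\qquad\chi=\int_0^r\log\frac{1-f(x)}{1-y}\de x .
\]
Consider the Bernoulli instances $\mu_1(n)=f(n/s)$, $\mu_2\equiv y$, with horizons $T_s\ge(1-y)^{-rs}$ such that $\log\log T_s=o(s)$ as $s\to\infty$. Then \texttt{Beta-TS} has regret $R_{T_s}=e^{\chi s+o(s)}$. Every anytime algorithm with $\limsup_Tn_{\mathfrak A}(T)/\log T\le1/d(0,y)$ has regret $R_{T_s}\ge e^{\chi s-o(s)}$, and \texttt{Beta-TS} is such an algorithm.
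\end{coroll}

\section{Conclusions}

The cost of lock-in for TS in SRRBs is the index $W$. Its exponential part measures how far, and for how long, the best arm lies below its competitor, while $\sigma$ itself contributes only polynomial factors. For Bernoulli rewards, the resulting rate is the best that an anytime algorithm with the Lai--Robbins constant can have. Our lower bounds use stationary competitors, and Corollary~\ref{cor:ext}(b) shows that rising competitors can be easier. We do not give a matching bound for each individual rising competitor, and we do not treat sliding windows.

\appendix

\section{Comparison with the Total Variation Bound}\label{apx:comp}

We use the inequality $\delta_{\mathrm{TV}}(\mathrm{Bin}(j,x),\mathrm{Bin}(j,x'))\ge|x-x'|$ for $j\ge1$, which follows by testing against the fraction of successes.

\textbf{Theorem~\ref{thm:beta} implies \eqref{eq:old}.}~~As in \cite{fmt}, constants may depend on $y$ and $z$. If $\Gamma\ge\sigma$, then $W=0$ and it suffices to take $\epsilon=1$ in our theorem. Otherwise, let $\sigma'\le\sigma$ be the least $n\ge\max\{\Gamma,1\}$ with $\om_1(n)\ge(y+z)/2$. Apply \eqref{eq:master} with $\sigma'$, $T'=T$, and $\eta=(z-y)/8$. Apart from term ($iii$), this gives $O(\Gamma+\log T)$.

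If $\sigma'=\max\{\Gamma,1\}$, term ($iii$) is $O(1)$. If not, the summand $j=\sigma'-1$ of \eqref{eq:old} is at least $\frac{z-y}2(1-z)^{-\sigma'}$. On the other hand, $p_{1,j}(y)\ge(1-y)^{j+1}$ gives $W(y,\sigma')\le(1-y)^{-\sigma'}/y$, so term ($iii$) is $O((1-y)^{-\sigma'})$.

\textbf{First Instance: one bad pull.}~~Let $\Gamma=0$, $\mu_2\equiv\frac12$, $\mu_1(1)=0$, and $\mu_1(n)=\frac12+\Delta$ for $n\ge2$, with $2/T\le\Delta\le\frac14$. Every admissible $\sigma$ exceeds $1/(2\Delta)$, and the last summand of \eqref{eq:old} is at least $2^\sigma/(2\sigma^2)$. So \eqref{eq:old} is $2^{\Omega(1/\Delta)}$ as $\Delta\to0$. Here $\Lambda=2$. Taking $\sigma=\lceil2/\Delta\rceil$ and $\eta=\Delta/8$ in \eqref{eq:master} gives $\E[N_{2,T}]=O(\log(T)/\Delta^2)$, as in a stationary bandit.

\textbf{Second Instance: a ramp.}~~Let $\Gamma=0$, $\mu_2\equiv\frac12$, $\mu_1(n)=\min\{n/s,1\}$, and $T=2^s$. Then $\sigma_\mu=s$, and the summand $j=s-1$ of \eqref{eq:old} is at least $T/(2s)=T^{1-o(1)}$. Corollary~\ref{cor:exp} gives $\chi=\log2-\frac12$. The true regret is therefore $T^{c+o(1)}$ with $c=1-1/(2\log2)\approx0.279$.

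\textbf{Third Instance: parallel curves.}~~Let $\mu_2(n)=\frac14+\frac n{2T}$ and $\mu_1(n)=\mu_2(n)+\frac18$ for $n\le T$, where $4$ divides $T$. Then $\sigma_\mu>T/2\ge\Gamma$, and the last summand of \eqref{eq:old} is at least $2^{T/2}/(4T)$. For $\Gamma=0$, apply Corollary~\ref{cor:ext}(b) with $T'=T/4$ and $\sigma=1$. The gap is at least $1/16$ and $W\le2$, so $R_T=O(\log T)$.

\section{Proofs and Derivations}\label{apx:proofs}

We abbreviate $p_j=p_{1,j}$, $S_j=S_{1,j}$, and $L_j=L_{1,j}$. Standard facts are collected in Appendix~\ref{apx:aux}.

\subsection{Proofs of Section~\ref{sec:tools}}

\begin{proof}[Proof of Lemma~\ref{lem:odds}]
Write $L=L_{i,n}$. By the Cauchy--Schwarz inequality, $h^2\le\int_JL\cdot\int_J1/L$. Hence
\[
\frac1{p_{i,n}(u)}-1\le\frac{\int_{x<u}L(x)\de x}{\int_JL(\theta)\de\theta}\le\frac1{h^2}\int_J\int_{x<u}\frac{L(x)}{L(\theta)}\de x\de\theta ,
\]
and taking expectations gives \eqref{eq:odds}. Put $r=\theta-x\ge0$. By independence,
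\begin{align}
\E\Big[\frac{L(x)}{L(\theta)}\Big]&=\prod_{l=1}^n\Big(1+\frac{r\,(\theta-\mu_i(l))}{\theta(1-\theta)}\Big)&&\text{(Beta case)},\label{eq:mb}\\
\E\Big[\frac{L(x)}{L(\theta)}\Big]&\le\exp\Big(\gamma nr(\theta-\om_i(n))-\tfrac12(1-\kappa)\gamma nr^2\Big)&&\text{(Gaussian case)}.\label{eq:mg}
\end{align}
Equality holds in \eqref{eq:mg} for Gaussian rewards of variance $\lambda^2$. When $\theta\le\om_i(n)$, both expressions are at most $\exp(-2anr(\om_i(n)-\theta))$. For \eqref{eq:mb} this uses $1+v\le e^v$ and $\theta(1-\theta)\le\frac14$. With $J=[u+\eta/3,u+2\eta/3]$, the right side of \eqref{eq:odds} is thus at most
\[
\frac3\eta\int_{\eta/3}^\infty e^{-2anr\eta/3}\de r=\frac{e^{-\alpha n}}{\alpha n}.\qedhere
\]
\end{proof}

We record two consequences. First,
\begin{equation}\label{eq:sum}
\sum_{n\ge1}\frac{e^{-\alpha n}}{\alpha n}=\frac1\alpha\log\frac1{1-e^{-\alpha}}\le\frac{\log(1+1/\alpha)}{\alpha}.
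\end{equation}
Second, consider the Gaussian case with $\kappa<1$, and let $\zeta\ge\sqrt{\gamma n/(1-\kappa)}\,(u-\om_i(n))_+$. Take $J=[u,u+h]$ with $h=(1+\zeta)^{-1}\sqrt{(1-\kappa)/(\gamma n)}$. In \eqref{eq:mg}, bound $\theta-\om_i(n)$ by $(u-\om_i(n))_++h$ and integrate over all $r\in\mathbb R$. This gives
\begin{equation}\label{eq:gm}
\E\Big[\frac1{p_{i,n}(u)}-1\Big]\le\frac{\sqrt{2\pi}(1+\zeta)}{1-\kappa}\exp\Big(\frac12\Big(\zeta+\frac1{1+\zeta}\Big)^2\Big)\le\frac{7(1+\zeta)}{1-\kappa}e^{\zeta^2/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
For fixed rewards, $p_j(v)=P_v(F)$ for a set $F$ that does not depend on $v$. In the Beta case, $P_v=\mathrm{Bin}(j+1,v)$ and $F=[0,S_j]$. In the Gaussian case, $P_v=\mathcal N(v,1/(\gamma j))$ and $F=(-\infty,S_j/j)$.

Let $\phi(r)=\log\int(\mathrm dP_u/\mathrm dP_{u+\delta})^r\de P_{u+\delta}$. Then $\phi(0)=\phi(1)=0$, and we claim that $\phi''\le1/q$. In the Gaussian case, $\phi''=\gamma j\delta^2\le1/q$. In the Beta case, $\delta=y(1-y)/(2\sqrt{\sigma q})$, so $y\pm\delta\in[y/2,(1+y)/2]$. On this interval, $v\mapsto\log\frac v{1-v}$ has derivative at most $4/(y(1-y))$. The log-likelihood ratio of a single trial therefore has range at most $2/\sqrt{\sigma q}$, and variance at most $1/(\sigma q)$ under any tilt. Summing over the $j+1\le\sigma$ trials proves the claim.

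The function $\phi(r)-r(r-1)/(2q)$ is concave and vanishes at $0$ and $1$, so $\phi(q+1)\le(q+1)/2\le q$. H\"older's inequality now gives $P_u(F)^{1+1/q}\le e^{\phi(q+1)/q}P_{u+\delta}(F)\le eP_{u+\delta}(F)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Assume that $\mathcal H$ is non-empty, and let $i\in\mathcal H$. The derivative of $\log(L_{i,n_i}/L_j)$ at $v$ is a positive multiple of $(jv-S_j)-(n_iv-S_{i,n_i})$, which is non-positive for $v\ge u$. So the ratio of the two posterior densities is non-increasing to the right of $u$. The quotient $p_{i,n_i}(v)/p_j(v)$ is the conditional mean of this ratio at $\theta_{1,t}$ given $\theta_{1,t}>v$, so it is also non-increasing for $v\ge u$. With $R=1/p_j(u)$, a union bound gives
\[
\Prob_t\Big(\max_{i\in\mathcal H}\theta_{i,t}>v\Big)\le R\,p_j(v)
\]
for $v\ge u$. The inequality also holds for $v<u$, where its right side is at least $1$.

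Let $Y$ be the largest draw of the arms outside $\mathcal H\cup\{1\}$, with $Y=-\infty$ if there are none. Let $w=\Prob_t(\theta_{1,t}>Y\mid Y)$. Then $\Prob_t(I_t\in\mathcal H\mid Y)\le\min\{1,Rw\}$. Since $p_j(\theta_{1,t})$ is uniform on $(0,1)$,
\[
\Prob_t(I_t=1\mid Y)\ge\int_0^w(1-Rr)_+\de r\ge\frac{\min\{1,Rw\}}{2R}.
\]
Averaging over $Y$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
If $\Gamma\ge\sigma$, every $B_i$ is zero. Otherwise, condition on the reward sequence $X_1=(X_{1,n})_n$, which fixes $Z=Z(y,\sigma)\ge1$. Write $\bar Z=\min\{T,Z\}$. We prove that
\begin{equation}\label{eq:cond}
\sum_{i\in\mathcal G}\E[B_i\mid X_1]\le15\bar Z+14c_y|\mathcal G|\log(e|\mathcal G|)\,\sigma\log(e\bar Z).
\end{equation}
The lemma then follows from Jensen's inequality and $eW\le(1+W)^2$.

Since $\sum_iB_i\le T$, we may assume $Z<T$. Set
\[
q=\log(eZ),\qquad\delta=(2ac_y\sigma q)^{-1/2},\qquad u=y+\delta,\qquad n_0=c_y\sigma q\,(5+8\log|\mathcal G|).
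\]
For $j\in\dsb{\Gamma,\sigma-1}$ we have $1/p_j(y)\le e^q$. Lemmas~\ref{lem:shift} and~\ref{lem:std}(b) then give
\begin{equation}\label{eq:two}
\frac1{p_j(u)}\le\frac{e^2}{p_j(y)},\qquad ju-S_j\le\sqrt{\sigma q/a}+\sigma\delta=\big(\sqrt{2c_y}\,q+1\big)\sigma\delta\le\frac{n_0\delta}2 .
\end{equation}
Call an arm $i\in\mathcal G$ in state $n$ \emph{settled} if $n\ge n_0$ and $S_{i,n}/n\le y+\delta/2$.

\emph{Unsettled pulls.} The rewards of arm $i$ are independent of $X_1$, and $a\delta^2/4=1/(8c_y\sigma q)$. By Lemma~\ref{lem:std}(a), the conditional expected number of unsettled states $n<T'$ is at most
\[
n_0+1+\sum_{n\ge1}e^{-n/(8c_y\sigma q)}\le14c_y\sigma q\log(e|\mathcal G|).
\]
Arm $i$ is pulled at most once from each of them.

\emph{Settled pulls.} A settled arm has $n\ge\sigma$, $\;nu-S_{i,n}\ge n_0\delta/2$, and $p_{i,n}(u)\le e^{-an\delta^2/4}\le1/|\mathcal G|$. By \eqref{eq:two}, Lemma~\ref{lem:tail} applies to the set of settled arms in every TS round in which arm $1$ is in a state $j<\sigma$. Arm $1$ is pulled at most once from each state. Summing over these rounds, the conditional expected number of settled pulls is at most $\sum_{j=\Gamma}^{\sigma-1}2/p_j(u)\le2e^2Z\le15Z$. This proves \eqref{eq:cond}.
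\end{proof}

\subsection{Proofs of Section~\ref{sec:upper}}

\textbf{An explicit bound.}~~Let $i\ne1$, $\sigma,T'\in\dsb{T}$, and $y\in U$ satisfy $\om_i(T')\le y<z:=\om_1(\sigma)$. For $0<\eta<(z-y)/2$, set
\[
\alpha=\frac{2a\eta^2}9,\qquad m=\max\Big\{\Gamma,\Big\lceil\frac{\log(1+\alpha T)}{d(y+\eta,z-\eta)}\Big\rceil\Big\},\qquad\ell=\log\Big(1+\frac1\alpha\Big).
\]
In the Gaussian case with $\kappa<1$, we may also take $\ell=8/(1-\kappa)$. With $W=W(y,\sigma)$, we claim that
\begin{equation}\label{eq:master}
\E\big[(\min\{N_{i,T},T'\}-m)_+\big]\le\frac{2+\ell}\alpha+\E[B_i]\le\frac{2+\ell}\alpha+15W+28c_y\sigma\log(1+W).
\end{equation}
The second inequality is Lemma~\ref{lem:lock} with $\mathcal G=\{i\}$. For the first, note that the left side counts the pulls of arm $i$ from states $n$ with $m\le n<T'$, all of which occur in TS rounds. Let $u=z-\eta$. Each such pull is counted by $B_i$ or falls into one of three classes.
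\begin{enumerate}[leftmargin=*]
\item $S_{i,n}/n>y+\eta$. By Lemma~\ref{lem:std}(a), the expected number of these pulls is at most $\sum_{n\ge1}e^{-an\eta^2}\le1/\alpha$.
\item $S_{i,n}/n\le y+\eta$ and $\theta_{i,t}>u$. By Lemma~\ref{lem:std}(b), this has probability at most $e^{-md(y+\eta,u)}\le1/(1+\alpha T)$ in each round, for a total of at most $1/\alpha$.
\item $\theta_{i,t}\le u$ and arm $1$ is in a state $j\ge\sigma$. By Lemma~\ref{lem:ag}, the expected number is at most $\sum_{j\ge\sigma}\E[1/p_j(u)-1]$. Since $\om_1(j)\ge u+\eta$, Lemma~\ref{lem:odds} and \eqref{eq:sum} bound this by $\ell/\alpha$. For the alternative value of $\ell$, use \eqref{eq:gm} with $\zeta=0$ for $j\le1/\alpha$, and the bound $e^{-\alpha j}$ for $j>1/\alpha$.
\end{enumerate}
This proves \eqref{eq:master}.

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
The function $d$ is positive and Lipschitz near $(y,z)$. So there is $c=c(y,z)\in(0,(z-y)/2)$ such that $\eta=c\epsilon$ gives $d(y+\eta,z-\eta)\ge d(y,z)/(1+\epsilon)$ for all $\epsilon\in(0,1]$. Also $1+\alpha T\le T$, because $\alpha\le1/9$. The bound on $\E[N_{i,T}]$ is now \eqref{eq:master} with $T'=T$.

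It remains to estimate $W$ when $\Gamma<\sigma$. For $\theta\ge y$ we have $L_j(\theta)\ge L_j(y)(\frac{1-\theta}{1-y})^j$, so $\int_y^1L_j\ge L_j(y)\frac{1-y}{j+1}$. Hence
\begin{equation}\label{eq:crude}
\frac1{p_j(y)}\le1+\frac{j+1}{1-y}\int_0^y\frac{L_j(x)}{L_j(y)}\de x .
\end{equation}
By \eqref{eq:mb}, $\E[L_j(x)/L_j(y)]=\prod_{l\le j}(1+\beta(y-\mu_1(l)))$ with $\beta=\frac{y-x}{y(1-y)}$. As $x$ ranges over $(0,y]$, $\beta$ ranges over $[0,\frac1{1-y})$. The factors are at least $1$ for $l\le\rho(y)$ and lie in $[0,1]$ afterwards. Among $j\ge\Gamma$, the product is thus largest at $j=n$, and it is at most $\Lambda$. Since $\Lambda\ge1$, we get $\E[1/p_j(y)]\le1+\sigma y\Lambda/(1-y)\le\sigma\Lambda/(1-y)$ for $j\in\dsb{\Gamma,\sigma-1}$. Summing over $j$ gives the upper bound on $W$.

For the lower bound, note that $n\in\dsb{\Gamma,\sigma-1}$. The supremum of $L_n(x)/L_n(y)$ over $x\le y$ equals $e^{nd(S_n/n,y)}$ if $S_n<ny$, and $1$ otherwise. It is at most $1/p_n(y)$ by Lemma~\ref{lem:std}(b), and it is at most $(1-y)^{-n}\le T$. Therefore $W\ge\sup_{x\le y}\E[L_n(x)/L_n(y)]=\Lambda$.
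\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Apply \eqref{eq:master} with $T'=T$ and $\eta=\epsilon\Delta/8$. Then $\alpha=\gamma\epsilon^2\Delta^2/576$ and $d(y+\eta,z-\eta)=\frac{\gamma\Delta^2}2(1-\frac\epsilon4)^2\ge\frac{\gamma\Delta^2}{2(1+\epsilon)}$. This gives the bound on $\E[N_{i,T}]$. The upper bound on $W$ follows by summing \eqref{eq:gm} with $u=y$.

As in the previous proof, $1/p_j(y)\ge L_j(x)/L_j(y)$ for all $x\le y$. For Gaussian rewards, \eqref{eq:mg} with $\theta=y$ is an equality. Maximizing it over $r\ge0$ and $j$ gives $\E[Z]\ge e^{\zeta^2/2}$. Finally, $W\uparrow\E[Z]$ as $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ext}]
For (a), sum the first inequality of \eqref{eq:master} over $i\ne1$, and apply Lemma~\ref{lem:lock} once with $\mathcal G=\dsb{2,K}$. For (b), choose $\eta$ as in the two proofs above, so that $m\le(i)+1\le T'/2$. Then $(N_{i,T}-m)_+\le\frac{2T}{T'}(\min\{N_{i,T},T'\}-m)_+$, and \eqref{eq:master} applies.
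\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lbts}]
The difficulty is that arm $1$ might pass through its bad states before the other posteriors have concentrated near $y$. We show that, because the means are non-decreasing, a very bad state is typically preceded by a long run of bad states, during which the other arms are pulled many times.

Assume $\Gamma<\sigma$, since otherwise $W=0$. Let $Q=K\sigma$ and $M=\sum_{i\ne1}N_{i,T}$. The constants $C_1,C_2,\dots$ depend only on $y$ in the Beta case and are absolute in the Gaussian case. The constant $A\ge96$ is chosen sufficiently large in terms of them.

Let $g_j=(y-S_j/j)_+$ and $H_j=ajg_j^2$, with $H_0=0$. For $j\in\dsb{\Gamma,\sigma-1}$,
\begin{equation}\label{eq:depth}
1/p_j(y)\le C_1\sigma e^{C_1H_j}.
\end{equation}
In the Beta case, this follows from \eqref{eq:crude} and $d(x,y)\le(x-y)^2/(y(1-y))$. In the Gaussian case, it follows from $\Prob(\mathcal N(0,1)>r)\ge e^{-r^2-1}/\sqrt{2\pi}$ for $r\ge0$.

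Call $j\in\dsb{\Gamma,\sigma-1}$ \emph{deep} if $H_j\ge A\log Q$. Call it \emph{regular} if it is deep and $S_k/k\le y-\frac34g_j$ for all integers $k\in[j/2,j]$. Let $V$ be the minimum of $T$ and the sum of $1/p_j(y)$ over the regular $j$.

\paragraph{Step 1: regular states carry half of $W$.} Fix $j$ and a possible value $s$ of $S_j$ that makes $j$ deep. We claim that, for $k\in[j/2,j]$,
\begin{equation}\label{eq:bridge}
\Prob\big(S_k/k>s/j+g_j/4\ \big|\ S_j=s\big)\le\sigma e^{-akg_j^2/16}\le\sigma Q^{-A/32}.
\end{equation}
For Gaussian rewards, $S_k/k$ is conditionally Gaussian with mean $s/j+\om_1(k)-\om_1(j)\le s/j$ and variance at most $\lambda^2/k$, and the claim follows.

For Bernoulli rewards, suppose first that $s$ is the smallest or the largest possible value of $S_j$. The conditioned sequence is then deterministic and non-decreasing, so the probability is zero. Otherwise, multiply all the odds $\mu_1(l)/(1-\mu_1(l))$, $l\le j$, by a common positive factor, chosen so that the new means sum to $s$. This leaves the conditional law given $S_j=s$ unchanged. The new means are non-decreasing, so the first $k$ of them average at most $s/j$. Under the new law, $\Prob(S_j=s)\ge1/\sigma$ by Lemma~\ref{lem:std}(c), and Hoeffding's inequality gives \eqref{eq:bridge}.

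By a union bound over $k$, a deep $j$ fails to be regular with probability at most $\sigma^2Q^{-3}\le1/(2\sigma)$ given $S_j$. Now split $Z$ into its regular, non-deep, and remaining terms. Since $p_j(y)$ is a function of $S_j$, \eqref{eq:depth} yields
\[
W\le\E[V]+C_1\sigma^2Q^{C_1A}+\frac1{2\sigma}\sum_{j=\Gamma}^{\sigma-1}\E\big[\min\{T,1/p_j(y)\}\big].
\]
The last term is at most $W/2$, so
\begin{equation}\label{eq:V}
\E[V]\ge W/2-C_1\sigma^2Q^{C_1A}.
\end{equation}

\paragraph{Step 2: choice of levels.} From now on, condition on a reward sequence $X_1$ with $V>0$, so that $V\ge1$. Let $\mathcal J$ be the set of regular $k$ with $1/p_k(y)\ge V/(2\sigma)$. Then $\sum_{k\in\mathcal J}1/p_k(y)\ge V/2$. Put
\[
j=\min\mathcal J,\quad H=H_j,\quad q=\log(eV),\quad\delta=(2ac_y\sigma q)^{-1/2},\quad u=y-g_j/2,\quad v=y-\delta .
\]
Both $u$ and $v$ lie in $U$. By \eqref{eq:depth} and $V\le2\sigma/p_j(y)$, we have $q\le C_2H$. By Lemma~\ref{lem:shift}, if $1/p_k(v)\le V$, then $1/p_k(y)\le e^2/p_k(v)$. Hence
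\begin{equation}\label{eq:mass}
\sum_{k\in\mathcal J}\frac1{p_k(v)}\ge\frac V{2e^2}.
\end{equation}
Lemma~\ref{lem:odds} applies to each suboptimal arm at level $u$ with $\alpha=H/(18j)$, and at level $v$ with $\alpha'=1/(9c_y\sigma q)$. Note that $H\ge36$ and $1+1/\alpha\le Q$. Set
\[
k_0=\max\{\Gamma,\lceil j/2\rceil\},\qquad n_0=\lceil16K/\alpha'^2\rceil,\qquad t_0=Kn_0+\sigma\le C_3Q^2H^2 .
\]

\paragraph{Step 3: three unlikely events.} Each of the following events has probability at most $1/16$ when $A$ is large enough.

$E_1$: \emph{arm $1$ is pulled with $\theta_{1,t}\le u$ in more than $j-k_0$ TS rounds.} By Lemma~\ref{lem:ag}, the expected number of such rounds is at most $\sum_{n\ge\Gamma}\E[1/p_{2,n}(u)-1]$. If $\Gamma>j/2$, then $\alpha n\ge H/36\ge1$ throughout the sum, so
\[
\Prob(E_1)\le\sum_{n\ge\Gamma}e^{-\alpha n}\le(1+1/\alpha)e^{-H/36}\le Q^{1-A/36}.
\]
If $\Gamma\le j/2$, then $E_1$ requires at least $j/2$ such rounds. By \eqref{eq:sum}, the terms with $n\ge1$ sum to at most $(18j/H)\log Q\le18j/A$. The term $n=0$ occurs only in the Beta case, where $H\le2j$, and it is at most $\frac1{1-y}\le\frac{2j}{(1-y)H}$. Markov's inequality gives $\Prob(E_1)\le C_4/A$.

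$E_2$: \emph{in one of the first $t_0$ TS rounds, arm $1$ is in a state $k\in\dsb{k_0,j}$ and $\theta_{1,t}>u$.} Since $j$ is regular, $S_k/k\le u-g_j/4$, and Lemma~\ref{lem:std}(b) gives $p_k(u)\le e^{-H/32}$. Thus $\Prob(E_2)\le C_3Q^2H^2e^{-H/32}$, which is small because $H\ge A\log Q$.

$E_3$: \emph{arm $1$ is pulled in a TS round with $\theta_{1,t}\le v$ while some other arm is in a state at least $n_0$.} By Lemmas~\ref{lem:ag} and~\ref{lem:odds},
\[
\Prob(E_3)\le K\sum_{n\ge n_0}\frac{e^{-\alpha'n}}{\alpha'n}\le\frac{K}{\alpha'^2n_0}\le\frac1{16}.
\]

\paragraph{Step 4: the waiting time.} Suppose that none of the three events occurs. To leave state $j$ within the first $t_0$ TS rounds, arm $1$ would need $j-k_0+1$ pulls from the states $k_0,\dots,j$. Outside $E_2$, all of them would have $\theta_{1,t}\le u$, which is impossible outside $E_1$. So every pull of arm $1$ from a state $k\ge j$ comes after the other arms have received at least $t_0-\sigma=Kn_0$ pulls. Outside $E_3$, each such pull has $\theta_{1,t}>v$.

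Generate the draws of arm $1$ from independent i.i.d.\ sequences, one for each state. Let $D_k$ be the position of the first draw above $v$ in the sequence of state $k$, and let $D=\sum_{k\in\mathcal J}D_k$. If arm $1$ leaves all the states in $\mathcal J$ by round $T$, then $M\ge D-\sigma$. If it does not, then $M\ge T-\sigma$. In both cases, $M+\sigma\ge\min\{T,D\}$.

The $D_k$ are independent geometric variables with means $1/p_k(v)$, so $\E[D^2]\le2\E[D]^2$. The Paley--Zygmund inequality gives $\Prob(D\ge\E[D]/4)\ge9/32$. By \eqref{eq:mass}, we have $M+\sigma\ge V/(8e^2)$ with probability at least $\frac9{32}-\frac3{16}=\frac3{32}$. Therefore $\E[M\mid X_1]\ge V/640-\sigma$, which also holds when $V=0$. Taking expectations and using \eqref{eq:V} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lball}]
Since $d(0,y)=-\log(1-y)$, the choice of $T$ gives $n_{\mathfrak A}(T)\le\rho$. By Markov's inequality, $N_{1,T}\le\rho$ with probability at least $1/(\rho+1)$ on the stationary instance.

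On the rising instance, the first $\rho$ rewards of arm $1$ are all zero with probability $\prod_{n\le\rho}(1-\mu_1(n))=(1-y)^\rho\Lambda_0$. Given this event, the two runs can be coupled to agree until arm $1$ is selected for the $(\rho+1)$-th time. Hence
\[
\E[N_{2,T}]\ge\frac{T-\rho}{\rho+1}\,(1-y)^\rho\Lambda_0 .
\]
The claim follows from $T-\rho\ge(1-y)^{-\rho+\epsilon\rho+C}-(\rho+1)$ and $(1-y)^\rho\Lambda_0\le1$. For an anytime algorithm, $N_{2,T}$ is non-decreasing in $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
We have $rs-1\le\rho(y)\le rs$ and, by convergence of Riemann sums, $\log\Lambda_0=\chi s+o(s)$ with $\chi>0$. Choose $r'$ with $z':=\frac1{r'}\int_0^{r'}f>y$, and let $\sigma=\lceil r's\rceil$. Then $\om_1(\sigma)\to z'$, and $\sigma\le T_s$ for large $s$. By \eqref{eq:reglow}, $R_{T_s}$ and $\E[N_{2,T_s}]$ agree up to a constant factor for every algorithm.

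For \texttt{Beta-TS}, Theorem~\ref{thm:beta} gives $\Lambda_0\le W\le\sigma^2\Lambda_0/(1-y)$. Equation~\eqref{eq:master} with $\eta=(z'-y)/4$ gives $\E[N_{2,T_s}]\le O(\log T_s)+e^{\chi s+o(s)}=e^{\chi s+o(s)}$. Theorem~\ref{thm:lbts} gives the matching lower bound.

An algorithm as in the statement satisfies the hypothesis of Theorem~\ref{thm:lball} for every $\epsilon>0$, with some $C=C(\epsilon)$. The horizon in that theorem is at most $T_s$, so $\liminf_s\frac1s\log R_{T_s}\ge\chi+\epsilon r\log(1-y)$. Now let $\epsilon\to0$.

Finally, \texttt{Beta-TS} is anytime. Apply \eqref{eq:master} to the instance $(0,y)$ with the arms relabeled, $\sigma=1$, and a level $y_0\in(0,y)$. This gives $\limsup_Tn_{\mathfrak A}(T)/\log T\le1/d(y_0+\eta,y-\eta)$, and we let $y_0,\eta\to0$.
\end{proof}

\section{Auxiliary Lemmas}\label{apx:aux}

\begin{lemma}[Standard Estimates]\label{lem:std}
Let $n\ge1$.
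\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
\item For $v\ge0$, $\Prob(S_{i,n}/n-\om_i(n)\ge v)\le e^{-anv^2}$.
\item If $u\in U$ and $x=S_{i,n}/n\le u$, then $p_{i,n}(u)\le e^{-nd(x,u)}\le e^{-an(u-x)^2}$.
\item \emph{(Darroch \cite{darroch})} If a sum of $n$ independent Bernoulli variables has an integer mean $s$, then $s$ is a mode of the sum. In particular, it has probability at least $1/(n+1)$.
\end{enumerate}
\end{lemma}
Part (a) is Hoeffding's inequality, or the subgaussian tail bound together with $\gamma\le1/\lambda^2$. Part (b) is the Gaussian tail bound in the Gaussian case. In the Beta case, it follows from the Beta--Binomial identity $p_{i,n}(u)=\Prob(\mathrm{Bin}(n+1,u)\le S_{i,n})$, the Chernoff bound for $\mathrm{Bin}(n,u)$, and Pinsker's inequality.

\begin{lemma}[Agrawal and Goyal \cite{ag17}]\label{lem:ag}
Let $i\ne k$ be any two arms, $u\in U$, and $m\ge0$. Conditionally on all rewards, the expected number of TS rounds in which $I_t=i$, $\theta_{i,t}\le u$, and arm $k$ is in a state at least $m$ is at most $\sum_{n\ge\max\{m,\Gamma\}}(1/p_{k,n}(u)-1)$.
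\end{lemma}
\begin{proof}
Let arm $k$ be in state $n$, and write $p=p_{k,n}(u)$. Let $F$ be the event that $\theta_{i,t}$ is at most $u$ and is the largest draw among the arms other than $k$. By independence, $\Prob_t(I_t=i,\theta_{i,t}\le u)\le(1-p)\Prob_t(F)$ and $\Prob_t(I_t=k)\ge p\,\Prob_t(F)$. So the first probability is at most $(1/p-1)\Prob_t(I_t=k)$. Sum over the rounds, using that arm $k$ is pulled at most once from each state.
\end{proof}

\end{document}
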